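# Deciding How Many Directed Acyclic Graphs Represent an Undirected Graph Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Ur and Paz showed that the independence statements of one undirected graph (UG) may need exponentially many directed acyclic graphs (DAGs) for their representation, and conversely. We determine the complexity of finding the exact number for a given graph. Deciding whether a UG can be represented by at most $k$ DAGs is NEXP-complete when $k$ is written in binary. It is $\Sigma_2^p$-complete when $k$ is written in unary, NP-complete for every fixed $k\ge3$, and polynomial for $k\le 2$. Deciding whether a DAG on $n$ vertices can be represented by at most $k$ UGs is $\mathrm{PP}^{\mathrm{NP}}$-complete for binary $k$, and can be done in time $n^{O(\log (k+1))}$. It follows that it is NEXP-hard to decide which mode needs fewer graphs, already for a graphoid given as the disjoint union of a UG and a DAG.

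## 1 Introduction

A graphoid records statements of the form "$X$ is irrelevant to $Y$ once $Z$ is known". When no single graph displays all these statements, one may use a set of graphs, each displaying some of them. Ur and Paz [15] proved that passing from UGs to DAGs, or from DAGs to UGs, can turn one graph into exponentially many. They concluded that neither mode dominates the other, and proposed a heuristic for choosing between the two.

We ask whether this choice can be made exactly. Given a graph of one kind, how hard is it to find the number of graphs of the other kind needed to replace it?

The two directions turn out to be very different. The number of UGs needed for a DAG can be computed in polynomial space. Comparing the number of DAGs needed for a UG with a given binary number is complete for nondeterministic exponential time. That problem therefore has no polynomial algorithm, whether or not P = NP. NEXP-complete graph problems are usually obtained by describing a huge graph by a circuit [9], whereas here the graph is given by its list of edges.

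We know of no earlier work on the complexity of either number. The closest results concern the chordality of a graph [1, 8] and are discussed in Remark 4.1.

## 2 Preliminaries and Definitions

Background on graphoids can be found in Pearl [10], chapter 3. All completeness results refer to polynomial-time many-one reductions.

### 2.1 Representation by a Single Graph

A *triplet* $(X,Z,Y)$ over a finite set $V$ consists of disjoint subsets of $V$, with $X$ and $Y$ nonempty. A UG represents a triplet over its vertices if every path from $X$ to $Y$ meets $Z$. As in [15], we use the following property.

**CT:** If a UG represents $(X,Z,Y)$ and $v$ is one of its other vertices, then it represents $(X\cup\{v\},Z,Y)$ or $(X,Z,Y\cup\{v\})$.

In a DAG, every vertex counts as its own ancestor and descendant. A set $A$ is *ancestral* if it contains the ancestors of its members. Its *moral graph* $m(A)$ is the UG on $A$ in which two vertices are joined if they are joined by an arc or have a common child in $A$. The DAG represents $(X,Z,Y)$ iff $m(A)$ does, where $A$ is the set of ancestors of $X\cup Y\cup Z$ [5]. If $A\subseteq A'$ are ancestral, then $m(A)$ is a subgraph of $m(A')$.

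A *hole* in a UG is a chordless cycle of length at least four, and a UG without holes is *chordal*. A UG is chordal iff its vertices can be ordered so that the earlier neighbours of each vertex are pairwise adjacent. Directing the edges along such an order gives a DAG that represents the same triplets [10].

### 2.2 Representation by Several Graphs

A set of graphs *represents* a graphoid $I$ over $V$ if $I$ consists of exactly those triplets over $V$ that some member represents. No inference between members is allowed. Every member must be *sound*: each triplet over $V$ that it represents lies in $I$. Members may omit vertices of $V$. We also let them have extra vertices; Lemmas 1 and 2 show that this gains nothing for the numbers studied here.

Let $d(I)$ be the least number of DAGs, and $u(I)$ the least number of UGs, that represent $I$. We write $d(G)$ and $u(D)$ when $I$ is the graphoid of a UG $G$ or of a DAG $D$.

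A *separated pair* $(X,Y)$ of a graph consists of two disjoint nonempty vertex sets with no edge or arc between them. It *splits* two vertices if one lies in $X$ and the other in $Y$.

### 2.3 The DAGs Needed for a UG

A *triangulation* of $G$ is a chordal supergraph on the same vertex set $V$. It *preserves* a separated pair $(X,Y)$ of $G$ if it has no edge between $X$ and $Y$. Describing the triplets of a UG through its triangulations is a known idea; see for instance [4].

**Lemma 1:** $d(G)$ is the least number of triangulations such that every separated pair of $G$ is preserved by one of them.

**Proof:** Take such triangulations. Each is sound and is equivalent to a DAG. Given a triplet $(X,Z,Y)$ of $G$, let $X'$ be the union of the components of $G-Z$ that meet $X$, and let $Y'=V\setminus(X'\cup Z)$. A triangulation preserving $(X',Y')$ represents the triplet.

Conversely, take a set of DAGs representing $G$. To each member $F$ whose vertices include $V$ we attach the fill-in graph $H$ of [12]. Order $V$ according to a topological order of $F$. Join $x<y$ in $H$ if $G$ has a path from $x$ to $y$ whose interior vertices all come after $y$. Two earlier neighbours of $y$ are adjacent in $H$, as one sees by concatenating their paths to $y$. So $H$ is a triangulation.

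Let $(X,Y)$ be a separated pair and let $Z=V\setminus(X\cup Y)$. Some member $F$ represents $(X,Z,Y)$. Suppose that its graph $H$ has an edge $xy$, with $x<y$, that is split by $(X,Y)$. Let $A$ be the set of ancestors of $\{x,y\}$ in $F$. The graph $m(A)$ is a subgraph of a moral graph in which $Z$ separates $x$ from $y$. Hence $F$ represents $(x,Z\cap A,y)$. But all of $Z\cap A$ precedes $y$, so the path of $G$ that defines the edge $xy$ avoids $Z\cap A$. This contradicts soundness. □

### 2.4 The UGs Needed for a DAG

For a separated pair $(X,Y)$ of a DAG $D$, let $B(X,Y)$ be the set of descendants of the vertices that have both a parent in $X$ and a parent in $Y$. Call the pair *proper* if $B(X,Y)$ misses $X\cup Y$. Let $\mathcal B(D)$ be the family of sets $B(X,Y)$ arising from proper pairs.

**Lemma 2:** $u(D)=|\mathcal B(D)|$, and the graphs $m(V\setminus B)$, $B\in\mathcal B(D)$, represent $D$.

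**Proof:** These graphs are sound, since the sets $V\setminus B$ are ancestral. Given a triplet $(X,Z,Y)$ of $D$, take a maximal ancestral set $A$ such that $m(A)$ represents it. Partition $A\setminus Z$ into $X'\supseteq X$ and $Y'\supseteq Y$ with no edge of $m(A)$ between them. No vertex of $A$ has parents in both $X'$ and $Y'$.

Let $v\notin A$ have all its parents in $A$. If $v$ had no parent in $Y'$, then $m(A\cup\{v\})$ would have no edge between $X'\cup\{v\}$ and $Y'$, against maximality. Likewise $v$ has a parent in $X'$. Every vertex outside $A$ descends from such a $v$. Thus $V\setminus A=B(X',Y')\in\mathcal B(D)$.

For the lower bound we use CT, as in Lemma 7 of [15]. For each $B\in\mathcal B(D)$ choose a proper pair $(X,Y)$ giving it. Then $D$ represents
$$t(B)=(X,\;V\setminus(B\cup X\cup Y),\;Y).$$
Suppose a sound UG represents both $t(B)$ and $t(B')$, where $B\not\subseteq B'$. Let $v$ be the first vertex of $B\setminus B'$ in a topological order. Its parents lie outside $B'$, hence outside $B$. So $v$ has a parent in $X$ and a parent in $Y$.

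The vertex $v$ belongs to the UG, because it occurs in $t(B')$. By CT it can be added to one side of $t(B)$. The resulting triplet has an arc of $D$ between its two sides, against soundness. □

## 3 Comparison between the Two Directions of Translation

Our main result is the following. Here $k\ge1$, and $n$ is the number of vertices of the given graph.

**Theorem 3:** The two questions have the complexities shown below.

| | Is $d(G)\le k$? | Is $u(D)\le k$? |
|---|---|---|
| $k\le 2$ | polynomial | polynomial |
| fixed $k\ge 3$ | NP-complete | polynomial |
| $k$ in unary | $\Sigma_2^p$-complete | time $n^{O(\log(k+1))}$ |
| $k$ in binary | NEXP-complete | $\mathrm{PP}^{\mathrm{NP}}$-complete |

The hardness results for $d(G)$ hold even when $G$ has a clique whose removal leaves a perfect matching. Under the Exponential Time Hypothesis, the unary problem for $u(D)$ cannot be solved in time $L^{o(\log L)}$, where $L$ is the input length.

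The first column is proved in sections 3.1–3.3 and the second in section 3.4.

### 3.1 The UGs $G(M)$

A *table* $M$ is a matrix with at least two columns whose entries are subsets of $\{0,1\}$. We call the entries $\emptyset,\{0\},\{1\},\{0,1\}$ *blank*, $0$, $1$ and $*$. For a set $S$ of rows and a column $e$, put
$$M(S,e)=\bigcup_{r\in S}M(r,e).$$
A *word* $w$ assigns a bit to every column. It *obeys* $S$ if $w(e)=b$ whenever $M(S,e)=\{b\}$. A *cover* is a set of words such that every set of rows is obeyed by one of them. Let $c(M)$ be the least size of a cover. The definitions give at once:

(†) If $S$ contains a row $r$ without blanks, then every word obeying $\{r\}$ obeys $S$.

Define the UG $G(M)$ as follows.

- The rows form a clique $R$.
- Each column $e$ contributes two adjacent vertices $e_0,e_1$.
- Row $r$ is adjacent to $e_b$ iff $b\in M(r,e)$.

For example, let $M$ have $n$ columns, and for each column two rows that have $0$ and $1$ there and are blank elsewhere. Then $c(M)=2^n$, and $G(M)$ is the graph $W(n)$ of [15] with one edge of each diamond placed in a common clique.

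The next proof uses the relation between chordality and nested neighbourhoods that underlies Yannakakis' work on fill-in [18].

**Lemma 4:** $d(G(M))=c(M)$.

**Proof:** For a word $w$, obtain $H_w$ from $G(M)$ by joining $e_{w(e)}$, for every column $e$, to all rows adjacent to $e_{1-w(e)}$. List the rows first, then the vertices $e_{w(e)}$, then the rest. This order shows that $H_w$ is chordal.

Every triangulation $H$ contains some $H_w$. Otherwise there are a column $e$, a row $r$ adjacent in $H$ to $e_0$ but not $e_1$, and a row $r'$ adjacent in $H$ to $e_1$ but not $e_0$. Then $r,e_0,e_1,r'$ is a hole. So in Lemma 1 it suffices to use the graphs $H_w$.

Suppose a set of words is a cover, and let $(X,Y)$ be a separated pair. As $R$ is a clique, we may assume $Y\cap R=\emptyset$. Take a word $w$ obeying $S=X\cap R$. An edge of $H_w$ between $X$ and $Y$ would join some $e_{w(e)}\in Y$ to a row $r\in S$ with $1-w(e)\in M(r,e)$. Since $e_{w(e)}$ has no neighbour in $S$ in $G(M)$, we would have $M(S,e)=\{1-w(e)\}$. This is impossible, so $H_w$ preserves the pair.

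Conversely, suppose some graphs $H_w$ together preserve all separated pairs. There is at least one of them, since $G(M)$ is not complete. Given $S$, put
$$Y=\{e_{1-b}: M(S,e)=\{b\}\}.$$
If $Y$ is empty, every word obeys $S$. Otherwise $(S,Y)$ is a separated pair, preserved by some $H_w$. If $M(S,e)=\{b\}$ and $w(e)=1-b$, then $H_w$ joins $e_{1-b}\in Y$ to a row of $S$. Hence $w$ obeys $S$. □

### 3.2 Exponentially Many DAGs

We shall use an exponential lower bound of the kind found in [15] to give every DAG of a smallest set its own address. Each DAG then has one bit left free, and these bits form the truth tables of unknown Boolean functions.

Let $\mathcal P$ be a nonempty finite set of unknown functions $\{0,1\}^m\to\{0,1\}$. A *rule* $(T,b,\pi)$ consists of a set $T\subseteq\mathcal P$, a bit $b$, and a pattern $\pi\in\{\text{blank},0,1,*\}^m$. Filling the blanks of $\pi$ with bits gives a *face* of $\pi$, that is, a subcube whose free coordinates are the stars. The rule demands:

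> every face of $\pi$ contains a point $x$ such that $P(x)=b$ for some $P\in T$.

**Lemma 5:** It is NEXP-hard to decide whether a system of rules has a solution.

**Proof:** We reduce from satisfiability of dependency quantified Boolean formulas, which is NEXP-complete [11]; see also [2]. An instance is a CNF formula $\varphi(x_1,\dots,x_m,y_1,\dots,y_q)$ together with sets $\Delta_1,\dots,\Delta_q\subseteq\{1,\dots,m\}$. It asks for functions $Y_j$, each depending only on the $x_i$ with $i\in\Delta_j$, such that $\varphi(x,Y_1(x),\dots,Y_q(x))$ holds for all $x$. We discard tautological clauses.

If $\pi$ has no stars, the two rules $(\{P,Q\},0,\pi)$ and $(\{P,Q\},1,\pi)$ say that $P$ and $Q$ differ at every point matching $\pi$. Introduce unknowns $Y_j,\overline Y_j$ and require them to differ everywhere.

For each clause add a rule $(T,1,\pi)$. Here $T$ contains $Y_j$ if the clause contains $y_j$, and $\overline Y_j$ if it contains $\neg y_j$. The pattern $\pi$ gives the $x$-variables of the clause their falsifying values and is blank elsewhere. This rule says that the clause always holds.

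For each $j$ and each $i\notin\Delta_j$ introduce an unknown $Q_{ji}$. Require it to differ from $\overline Y_j$ where $x_i=0$, and from $Y_j$ where $x_i=1$. Thus $Q_{ji}=Y_j\oplus x_i$. Add the rules $(\{Q_{ji}\},0,\pi)$ and $(\{Q_{ji}\},1,\pi)$, where $\pi$ has a star at $i$ and is blank elsewhere. They say that $Q_{ji}$ changes whenever $x_i$ alone is changed. This holds exactly when $Y_j$ does not depend on $x_i$. □

Given a system of rules, define a table $M$. It has $m$ *address* columns, a *name* column for each $P\in\mathcal P$, and one *value* column. Its rows are as follows.

| Row | Address columns | Name columns | Value column |
|---|---|---|---|
| $(i,a)$, for $i\le m$, $a\in\{0,1\}$ | $a$ at $i$, blank elsewhere | blank | blank |
| $P\in\mathcal P$ | blank | $1$ at $P$, $0$ elsewhere | blank |
| rule $(T,b,\pi)$ | $\pi$ | $*$ on $T$, $0$ elsewhere | $b$ |

**Lemma 6:** $c(M)\ge|\mathcal P|\,2^m$, with equality iff the system has a solution.

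**Proof:** Let $w(P,x,b)$ be the word with address $x$, value $b$, a $1$ in name column $P$, and $0$ in the other name columns. The set of rows $\{P,(1,x_1),\dots,(m,x_m)\}$ is obeyed only by $w(P,x,0)$ and $w(P,x,1)$. This proves the inequality. It also shows that a cover of size $|\mathcal P|2^m$ has the form
$$\{\,w(P,x,P(x)) : P\in\mathcal P,\ x\in\{0,1\}^m\,\}\tag{1}$$
for some choice of the unknown functions. We show that (1) is a cover iff these functions solve the system.

Suppose (1) is a cover. Take a rule $(T,b,\pi)$ and a face, obtained by filling each blank $i$ with a bit $a_i$. Let $S$ consist of the row of the rule and the rows $(i,a_i)$. The word $w(P,x,P(x))$ obeys $S$ iff $P\in T$, $x$ lies in the face, and $P(x)=b$. So the rule holds.

Suppose the functions solve the system, and let $S$ be any set of rows. For each address column $i$ choose a bit $a_i$, taking $a_i\in M(S,i)$ if that set is nonempty. There are two cases.

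*Case 1: $S$ contains no rule.* Take $P\in S\cap\mathcal P$ if there is one, and any $P$ otherwise. The value column is blank on $S$, so $w(P,a,P(a))$ obeys $S$.

*Case 2: $S$ contains a rule $r=(T,b,\pi)$.* Fill the blanks of $\pi$ with the bits $a_i$. This face contains a point $x$ with $P(x)=b$ for some $P\in T$. The word $w=w(P,x,b)$ belongs to (1) and obeys $\{r\}$. Let $M(S,e)=\{\beta\}$. If $r$ is not blank in column $e$, its entry there is $\beta$, so $w(e)=\beta$. Otherwise $e$ is an address column $i$ that is blank in $\pi$, and $w(e)=a_i=\beta$. So $w$ obeys $S$. □

**Corollary 7:** For binary $k$, deciding whether $d(G)\le k$ is NEXP-complete. This holds already for $G=G(M)$ and $k=2^N$ with $N\ge2$.

**Proof:** Hardness follows from Lemmas 4–6, after adding unused unknowns so that $|\mathcal P|$ is a power of two and at least four.

There are at most $3^n$ separated pairs. Each pair $(X,Y)$ is preserved by the triangulation whose two cliques are $V\setminus X$ and $V\setminus Y$. So one can guess at most $\min(k,3^n)$ triangulations and check the condition of Lemma 1 in exponential time. □

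### 3.3 Few DAGs

**Lemma 8:** For every fixed $k\ge3$, deciding whether $d(G)\le k$ is NP-complete.

**Proof:** Triangulations $H_1,\dots,H_k$ fail the condition of Lemma 1 iff one can pick an added edge $x_iy_i$ of each $H_i$ so that $(\{x_1,\dots,x_k\},\{y_1,\dots,y_k\})$ is a separated pair of $G$. There are at most $n^{2k}$ choices, so the problem is in NP.

Let $\Lambda$ be a graph with at least two edges. Let $M_\Lambda$ have a row for each vertex and a column for each edge. The column of the edge $gh$ has $0$ in row $g$, $1$ in row $h$, and $*$ elsewhere. By (†), only single rows need to be obeyed. One word can obey each of several rows iff these rows are independent in $\Lambda$. Hence $d(G(M_\Lambda))=c(M_\Lambda)$ is the chromatic number of $\Lambda$. □

**Lemma 9:** For unary $k$, deciding whether $d(G)\le k$ is $\Sigma_2^p$-complete.

**Proof:** Membership follows from Lemma 1. For hardness we use the following $\Sigma_2^p$-complete problem [13]: given a CNF formula $\varphi(x_1,\dots,x_p,y)$, is there an assignment $\xi$ to the $x_i$ that makes $\varphi(\xi,y)$ unsatisfiable?

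List the clauses of $\varphi$, followed by the $2p$ unit clauses $(x_i)$ and $(\neg x_i)$. Let $k$ be the length of the list. The table has a column for each literal and a *label* column for each member of the list.

| Row | Literal columns | Label columns |
|---|---|---|
| literal $\ell$ | $0$ at $\ell$, $*$ at $\neg\ell$, blank elsewhere | blank |
| listed clause $C$ | $1$ on the literals of $C$, $*$ elsewhere | $1$ at $C$, $0$ elsewhere |
| index $i\le p$ | $1$ at $x_i$ and $\neg x_i$, $*$ elsewhere | $*$ at $(x_i)$ and $(\neg x_i)$, $0$ elsewhere |

Associate with a word $w$ the clause formed by the literals $\ell$ with $w(\ell)=1$. A set $S$ of literal rows demands only that $w(\ell)=0$ when $\ell\in S$ and $\neg\ell\notin S$. The strongest such demands come from the sets of true literals of complete assignments. A word obeys such a set iff the assignment falsifies its clause.

By (†), a set of words is therefore a cover iff both of the following hold:

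- every clause row and every index row is obeyed by some word;
- the clauses of the words are jointly unsatisfiable.

Suppose $\xi$ exists. For each listed $C$ take the word with label $C$ and clause $C$, except that each of the $p$ added unit clauses false under $\xi$ is enlarged to $x_i\vee\neg x_i$. These $k$ words satisfy both conditions.

Conversely, a cover with at most $k$ words has exactly one word for each listed $C$, because of the labels. The clause of that word contains $C$. Index row $i$ can be obeyed only by the word of $(x_i)$ or of $(\neg x_i)$, and the clause of that word is then a tautology. Choose $\xi_i$ to satisfy the other unit clause. An assignment extending $\xi$ and satisfying $\varphi$ would satisfy the clauses of all the words. So there is no such assignment. □

By Lemma 1, $d(G)\le1$ iff $G$ is chordal. For $k=2$, call two opposite vertices of a hole of length four a *diagonal*.

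**Lemma 10:** $d(G)\le2$ iff every hole of $G$ has length four and the diagonals can be coloured $1$ and $2$ so that

(a) the two diagonals of each hole have different colours;

(b) diagonals split by the same separated pair have the same colour.

**Proof:** Let $H_1,H_2$ satisfy Lemma 1, and let $F_1,F_2$ be their sets of added edges. No separated pair splits an edge of each. Non-edges $xy$ and $xy'$ are both split by $(\{x\},\{y,y'\})$, so no edge of $F_1$ shares a vertex with an edge of $F_2$.

Let $x,y$ be nonadjacent vertices of a hole. The interiors of the two arcs between them form a separated pair, preserved by some $H_i$. Then $xy\in F_i$, since otherwise shortest paths of $H_i$ from $x$ to $y$ through the two interiors would form a hole. Give $xy$ the colour $i$. Each $H_i$ has a chord in every hole, so (a) holds, and (b) is clear.

The complement of a cycle of length at least five is connected. All chords of such a hole would thus lie in the same $F_i$, and the hole would survive in the other triangulation. So every hole has length four.

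Conversely, given the colouring, let $H_i$ be $G$ together with the diagonals of colour $i$. By (b), every separated pair is preserved by $H_1$ or $H_2$. By symmetry it remains to show that $H_1$ is chordal.

Suppose $C$ is a hole of $H_1$. By (a) it is not a hole of $G$, so it uses a diagonal $xy$ of colour $1$. Let $x,a,y,b$ be a hole of $G$, so that $ab$ has colour $2$. Delete $a$ and its neighbours from $G$, and let $K$ be the component containing $b$. Let $Z$ be the set of neighbours of $K$ outside $K$ in $G$. Then $x,y\in Z$, all of $Z$ is adjacent to $a$, and $a,b$ lie in different components of $G-Z$.

*Step 1: $Z$ is a clique of $H_1$.* Let $z,z'\in Z$ be nonadjacent in $G$. A shortest path between them through $K$ forms a hole with $a$, necessarily of the form $z,a,z',b'$. The pair $(\{a\},\{b,b'\})$ shows that $ab'$ has colour $2$. So $zz'$ has colour $1$.

*Step 2: no edge of $H_1$ joins two components of $G-Z$.* Otherwise the components could be divided into two groups splitting both that edge and $ab$, against (b).

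*Step 3.* By Step 1, $C$ meets $Z$ only in $x$ and $y$. By Step 2, the path $C-\{x,y\}$ lies in one component $K^*$ of $G-Z$. Let $v_{xy}$ be one of $a,b$ lying outside $K^*$. It is not on $C$, it is adjacent in $G$ to $x$ and $y$, and it has no other neighbour on $C$ in $H_1$.

*Step 4.* Choose such a vertex for every diagonal used by $C$. If $x'y'$ is another such diagonal, then $v_{x'y'}$ is not adjacent in $H_1$ to both $x$ and $y$, so it is not in $Z$. It has a neighbour in $C-\{x,y\}$, so it lies in $K^*$. Hence it is distinct from $v_{xy}$ and not adjacent to it.

Replacing every diagonal $xy$ on $C$ by the path $x,v_{xy},y$ now gives a hole of $G$ of length at least five, a contradiction. □

The criterion can be tested in polynomial time. A hole of length at least five exists iff, for some induced path $a,b,c,e$, the ends remain connected after deleting $b$, $c$ and their other neighbours. Whether one separated pair can split two given diagonals depends only on the edges among their ends. Conditions (a) and (b) are then linear equations modulo 2.

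### 3.4 The DAGs $D(\Gamma)$

We begin with the algorithm.

**Lemma 11:** Whether $u(D)\le k$ can be decided in time $n^{O(\log(k+1))}$.

**Proof:** Let $\ell$ be the least integer with $2^\ell>k+1$. Call a proper pair *small* if both sides have at most $\ell$ elements. We claim that if $u(D)>k$, then the small pairs already give more than $k$ members of $\mathcal B(D)$. It then suffices to enumerate the small pairs.

For each member of $\mathcal B(D)$ choose a proper pair giving it with $|X|+|Y|$ least. If all these pairs are small, the claim follows from Lemma 2. Otherwise, say $|X|>\ell$ for one of them.

Nonempty subsets of $X$ and $Y$ form proper pairs, and $B(X,Y)$ is the union of the sets $B(\{x\},\{y\})$. By minimality, every $x\in X$ has some $y_x\in Y$ and some vertex
$$v_x\in B(\{x\},\{y_x\})\setminus B(X\setminus\{x\},Y).$$
Take $X_0\subseteq X$ of size $\ell$ and let $Y_0=\{y_x:x\in X_0\}$. For nonempty $X'\subseteq X_0$ and $x\in X_0$, we have $v_x\in B(X',Y_0)$ iff $x\in X'$. So small pairs give at least $2^\ell-1>k$ different sets. □

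Let $\Gamma$ be a graph that is not complete, with its vertices partitioned into independent classes $U_1,\dots,U_s$. Call $T\subseteq\{1,\dots,s\}$ *realized* if some clique meets every $U_i$ with $i\in T$. Let $\rho(\Gamma)$ be the number of realized sets, including the empty set.

The DAG $D(\Gamma)$ has two sources $v,v'$ for each vertex $v$ of $\Gamma$. A *conflict* is a pair of sources belonging to two distinct nonadjacent vertices. Let $r\ge1$ be the number of conflicts, and let $h$ be least with $2^h>r2^s$. The other vertices are:

- sinks $t_1,\dots,t_s$, where the parents of $t_i$ are all $v,v'$ with $v\in U_i$;
- a path $p_1\to\dots\to p_r$, where $p_j$ also has the two sources of the $j$-th conflict as parents;
- sinks $q_1,\dots,q_h$, each having as parents $p_r$ and two new sources of its own;
- two isolated vertices.

**Lemma 12:** $\rho(\Gamma)=\lfloor u(D(\Gamma))/2^h\rfloor$.

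**Proof:** We count the members of $\mathcal B(D(\Gamma))$. A member containing some $p_j$ consists of a final segment of the path, all the $q$'s, and some of the $t$'s. There are at most $r2^s<2^h$ such members.

Suppose $B(X,Y)$ contains no $p_j$, so that $(X,Y)$ splits no conflict. If $t_i\in B(X,Y)$, the pair splits two parents of $t_i$. These must be $v,v'$ for a single $v\in U_i$. The vertices so obtained for different $i$ are adjacent, again because no conflict is split. Thus $B(X,Y)$ consists of a realized set of $t$'s and some set of $q$'s.

Every such combination occurs. Take a clique with exactly one vertex in each class of the realized set, and put $v$ in $X$ and $v'$ in $Y$ for each of its vertices. Split the two private sources of each desired $q$, and split the two isolated vertices.

So exactly $2^h\rho(\Gamma)$ members avoid the path. Now apply Lemma 2. □

**Corollary 13:** For binary $k$, deciding whether $u(D)\le k$ is $\mathrm{PP}^{\mathrm{NP}}$-complete.

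**Proof:** The class $\mathrm{PP}^{\mathrm{NP}}$ is closed under complement. It consists of the problems that ask whether at least a given number of polynomial-length strings have an NP property [14, 17]. Membership therefore follows from Lemma 2. A complete problem is to decide whether $N_\varphi\ge K$, where $\varphi(x_1,\dots,x_p,y)$ is a CNF formula and $N_\varphi$ counts the assignments to the $x_i$ that extend to satisfying assignments.

Let $\Gamma$ have a class for each of the $2p$ literals $x_i,\neg x_i$ and a class for each clause, $s$ classes in all. Put one *main* vertex in each literal class, and one main vertex in each clause class for each literal of that clause. Join main vertices of different classes unless their literals are complementary.

A *group* is either one clause class, or the two classes of $x_i$ and $\neg x_i$. For each group add a new component, namely a clique with one vertex in each class outside that group.

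The $2^s-3^p$ sets of classes that miss some group are all realized. A set meeting every group can be realized only by main vertices. This happens iff it selects exactly one literal of each $x_i$, and that assignment extends to a satisfying one. Hence
$$\rho(\Gamma)=2^s-3^p+N_\varphi .$$
By Lemma 12, $N_\varphi\ge K$ iff $u(D(\Gamma))\ge2^h(2^s-3^p+K)$. □

**Corollary 14:** Under the Exponential Time Hypothesis, the question $u(D)\le k$ with unary $k$ cannot be decided in time $L^{o(\log L)}$.

**Proof:** The hypothesis excludes deciding 3-colourability of graphs on $N$ vertices in time $2^{o(N)}$ [3]. We use the standard grouping argument. Divide the vertices into $s=O(\sqrt N)$ parts of size $O(\sqrt N)$, each of which we may assume to be 3-colourable. Let $U_i$ be the set of proper 3-colourings of part $i$, and join compatible colourings of different parts.

The graph is 3-colourable iff $\rho(\Gamma)=2^s$, that is, iff $u(D(\Gamma))>k$ for $k=2^{h+s}-1$. Both $D(\Gamma)$ and the unary number $k$ have size $2^{O(\sqrt N)}$. Time $L^{o(\log L)}$ would therefore be $2^{o(N)}$. □

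This completes the proof of Theorem 3.

### 3.5 The Choice between the Two Modes

For $N\ge2$, let $D_N$ consist of $N$ disjoint copies of the DAG $c\to b\leftarrow c'$, which models two coins and a bell. For a UG $G$ that is not complete, let $I(G,N)$ be the graphoid of the disjoint union of $G$ and $D_N$. A triplet belongs to it iff each of its two restrictions is represented by the corresponding graph or has an empty outer side.

**Corollary 15:** Given $G$ and $D_N$, deciding whether $d(I(G,N))\le u(I(G,N))$ is NEXP-complete.

**Proof:** $\mathcal B(D_N)$ consists of all sets of bells, so $u(D_N)=2^N$. A set of graphs representing $I(G,N)$ also represents $G$ and $D_N$ over their own vertex sets, since extra vertices are allowed. So it has at least $d(G)$ members if they are DAGs, and at least $2^N$ if they are UGs.

Both bounds are attained. For DAGs, place $D_N$ beside each DAG given by Lemma 1. For UGs, place $G$ beside each moral graph given by Lemma 2. One of these moral graphs has all the vertices of $D_N$, and it serves the triplets whose restriction to $D_N$ has an empty side.

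The question is thus whether $d(G)\le2^N$, and Corollary 7 applies. □

## 4 Remarks

**Remark 4.1** If only the pairs $(\{x\},\{y\})$ have to be preserved in Lemma 1, one obtains the *chordality* of $G$ [8]. It is at most the number of non-edges, so its decision problem is in NP however $k$ is written. Chaniotis, Miraftab and Spirkl [1] proved that problem NP-complete for every fixed $k\ge3$, also by a reduction from colouring, and announced the same for $k=2$. Requiring all separated pairs gives a problem that is polynomial at $k=2$ but NEXP-complete in general. Another hardness result relating the two modes is due to Verma and Pearl [16]: it is NP-complete to decide whether a UG is the moral graph of a DAG.

**Remark 4.2** Both lower bounds of Ur and Paz are proved by exhibiting triplets no two of which fit in one sound graph. The proof of Lemma 2 shows that this method always gives the exact value of $u(D)$.

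For $d(G)$ it can be arbitrarily far off. By (†) and the proof of Lemma 4, each triplet of $G(M_\Lambda)$ is represented by all the graphs $H_w$ whose words obey one suitable row. So the method cannot prove a bound above the clique number of $\Lambda$, while the true value is the chromatic number.

No other method with short certificates is always exact. An NEXP-complete problem lies neither in NP nor in coNP, since either would give NP = NEXP, against the nondeterministic time hierarchy theorem. Hence no sound proof system, checkable in polynomial time, has polynomial-length proofs of all true statements $d(G)>k$ with $k$ in binary.

**Remark 4.3** Unless P = NP, $d(G)$ cannot be approximated in polynomial time within a factor $2^{n^{1-\varepsilon}}$, for any fixed $\varepsilon>0$.

To see this, place $s$ copies of $M_\Lambda$ along the diagonal of a table $M$, with blanks elsewhere. Let $\chi$ and $\chi_f$ be the chromatic and fractional chromatic numbers of $\Lambda$. Concatenating words gives $c(M)\le\chi^s$. Among the sets having one row in each copy, those obeyed by a fixed word form a product of independent sets. Taking the product of optimal fractional clique weights therefore gives $c(M)\ge\chi_f^{\,s}$.

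Choose $s$ polynomially large, so that $n^{1-\varepsilon}\le s$. Since $\chi\le(1+\ln|V(\Lambda)|)\chi_f$ [6], the $s$-th root of the approximation would determine $\chi$ within a logarithmic factor, which is NP-hard [7].

Our NEXP-hardness result concerns the exact value. We do not know whether it persists for approximation within a constant factor.
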